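# Minimax rates on Sobolev-Laguerre balls by integration by parts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of a density $f$ on $\mathbb R^+$ from a sample $X_1,\dots,X_n$, or from the products $Y_i=X_iU_i$ with independent $\beta(1,k)$ factors $U_i$. The two lower bounds stated by Belomestny, Comte and Genon-Catalot (2016) for Sobolev-Laguerre balls are false as stated. We give a short disproof, together with short proofs of the sharp bounds that replace them. For every real index $s>1$ and every radius, the minimax squared $\mathbb L^2$-risk with direct observations has the known order $n^{-2s/(2s+1)}$. When the $Y_i$'s are observed, the order is $n^{-2s/(2s+2k+1)}$ if $s>2k$, $(\sqrt{\log n}/n)^{2s/(2s+2k+1)}$ if $s=2k$, and $n^{-2s/(s+4k+1)}$ if $1<s<2k$. The proofs use no asymptotics of Laguerre functions and no combinatorial lemma.

## 1. Introduction

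Let $X_1,\dots,X_n$ be i.i.d. nonnegative random variables with unknown density $f\in\mathbb L^2(\mathbb R^+)$, and suppose that the data are

$$Y_i=X_iU_i,\qquad i=1,\dots,n.\tag{1}$$

The $U_i$'s are i.i.d., independent of the $X_i$'s, with density $k(1-u)^{k-1}$ on $[0,1]$ for a known integer $k\ge1$. We write $k=0$ for direct observation, $Y_i=X_i$. The case $k=1$ is the multiplicative censoring of Vardi (1989), and general $k$ corresponds to the $k$-monotone densities of Williamson (1956).

Belomestny, Comte and Genon-Catalot (2016), hereafter BCG, estimate $f$ by projection on the Laguerre basis. Their principal results, Theorems 3.1 and 4.1 in the version of January 13, 2016, are minimax lower bounds on Sobolev-Laguerre balls of integer index $s>1$. For every $\epsilon>0$, the stated orders are

$$n^{-s/(s+1)}(\log n)^{-(1+\epsilon)/(s+1)}\quad(k=0),\qquad n^{-(s+\epsilon)/(s+\epsilon+3)}\quad(k=1).\tag{2}$$

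**These two statements cannot be proved, because BCG's own estimators converge faster** (Remarks 3.1 and 4.1). We prove instead the strongest lower bounds that are true, up to constants. Let $\mathcal F_s(D)$ be the set of densities in the ball, defined in Section 2. For all integers $k\ge0$ and $n\ge2$, and all real $s>1$ and $D>0$, we show that

$$\inf_{\hat f}\sup_{f\in\mathcal F_s(D)}\mathbb E_f\|\hat f-f\|^2\asymp r_n:=\begin{cases}n^{-2s/(2s+2k+1)}&\text{if }s>2k,\\[2pt] (\sqrt{\log n}/n)^{2s/(2s+2k+1)}&\text{if }s=2k,\\[2pt] n^{-2s/(s+4k+1)}&\text{if }s<2k.\end{cases}\tag{3}$$

That the 2016 paper contains an error is known: its authors published a correction (Belomestny et al. (2017)). We have consulted only the opening of that note, and we claim no priority for the first line of (3). For $k=0$, Comte and Genon-Catalot (2018) obtained a variance of order $\sqrt m/n$ in dimension $m$ when $\mathbb EX_1^{-1/2}<\infty$, using the estimates of Askey and Wainger (1965). Comte, Duval and Sacko (2020) proved matching upper and lower bounds for $f$ and its derivatives from direct observations. The exponent $2s/(2s+2k+1)$ also appears in Brenner Miguel, Comte and Johannes (2021), for Mellin-Sobolev classes and a weighted loss. We know of no earlier statement of the last two lines of (3). They come from the tails of $f$, an effect familiar from Juditsky and Lambert-Lacroix (2004).

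In this paper, both sides of (3) are derived from the Laguerre differential equation, which shortens the argument in three places.

- One integration by parts bounds the variance for $k=0$, with an explicit constant. It replaces the Askey-Wainger estimates.
- The Sobolev-Laguerre norm of a perturbation is computed by applying the differential operator. No equivalence with weighted Sobolev norms is needed, and $s$ need not be an integer.
- We perturb $e^{-x}$, whose seminorm is zero, by bumps with disjoint supports and test one sign at a time. Positivity is immediate, every radius is allowed, and no Varshamov-Gilbert or Fano lemma is needed.

The ingredients are classical. Testing one sign at a time is the method of Assouad (1983); see Tsybakov (2009, Section 2.7). Compactly supported bumps are used by Comte et al. (2020) and, around an exponential density, by Brenner Miguel et al. (2021). Solodky and Volynets (2026) compute norms of bumps through the Laguerre operator in a deterministic recovery problem. Our pointwise bound is a weighted form of the one-dimensional Agmon inequality.

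Section 2 collects what we need about the basis. Section 3 treats direct observations and Section 4 treats $k\ge1$. The lemmas are proved in Section 5. The model with additive noise and the adaptive procedure of BCG are not considered.

## 2. About the Laguerre operator and the associated spaces

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the scalar product and norm of $\mathbb L^2(\mathbb R^+)$. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $s,k,D$, on orders of differentiation, and on two fixed test functions $\psi,\chi$.

### 2.1. Laguerre basis

Let $L_j$ be the Laguerre polynomials. The functions $\varphi_j(x)=\sqrt2L_j(2x)e^{-x}$, $j\ge0$, form an orthonormal basis of $\mathbb L^2(\mathbb R^+)$. We use only the following standard facts (Abramowitz and Stegun (1964), Chapter 22), with $\varphi_{-1}=0$:

$$|\varphi_j|\le\sqrt2,\qquad \mathcal L\varphi_j=(2j+1)\varphi_j,\quad\text{where }\mathcal Lh=-(xh')'+xh,\tag{4}$$

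$$2x\varphi_j=-(j+1)\varphi_{j+1}+(2j+1)\varphi_j-j\varphi_{j-1},\qquad 2x\varphi_j'=(j+1)\varphi_{j+1}-\varphi_j-j\varphi_{j-1}.\tag{5}$$

Set $a_j(h)=\langle h,\varphi_j\rangle$ and $S_m=\operatorname{span}(\varphi_0,\dots,\varphi_{m-1})$. Let $f_m$ be the orthogonal projection of $f$ on $S_m$.

Take $t\in S_m$ with $\|t\|=1$. Integration by parts and (4) give $\int_0^\infty u\,t'(u)^2du\le\langle\mathcal Lt,t\rangle\le2m$. Hence, for $x>0$,

$$t(x)^2=-2\int_x^\infty tt'\le2\Big(\frac1x\int_0^\infty u\,t'(u)^2du\Big)^{1/2}\le\sqrt{8m/x}.$$

Taking the supremum over such $t$ yields

$$\sum_{j<m}\varphi_j(x)^2=\sup_{t\in S_m,\ \|t\|=1}t(x)^2\le\sqrt{8m/x}.\tag{6}$$

The same argument applies to derivatives.

**Lemma 2.1.** *For each integer $p\ge0$, all $t\in S_m$ and all $x>0$, we have $t^{(p)}(x)^2\lesssim(m/x)^{p+1/2}\|t\|^2$.*

### 2.2. Sobolev-Laguerre spaces

For $s>0$ and $D>0$, let

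$$|h|_s^2=\sum_{j\ge0}j^sa_j(h)^2,\qquad \mathcal F_s(D)=\{f\in\mathbb L^2(\mathbb R^+):\ f\text{ is a density},\ |f|_s^2\le D\}.$$

Thus $\mathcal F_s(D)$ consists of the densities in the ball $W^s(D)$ of BCG. On this set, $\|f-f_m\|^2\le Dm^{-s}$. Adding a multiple of $e^{-x}=\varphi_0/\sqrt2$ to $h$ does not change $|h|_s$.

We also use $[h]_s^2=\sum_{j\ge0}(2j+1)^sa_j(h)^2\ge|h|_s^2$. If $h\in C_c^\infty(0,\infty)$, two integrations by parts give $a_j(\mathcal Lh)=(2j+1)a_j(h)$. By Parseval's formula,

$$[h]_q^2=\langle\mathcal L^qh,h\rangle\qquad\text{for every integer }q\ge0.\tag{7}$$

**Lemma 2.2.** *Let $s>0$, $\delta>0$ and $1\le R\le m$. If $h\in C_c^\infty(0,5R)$ satisfies $\|h^{(p)}\|_\infty\lesssim\delta(m/R)^{p/2}$ for each $p\ge0$, then $[h]_s^2\lesssim\delta^2Rm^s$.*

**Lemma 2.3.** *For $s>0$ and $f\in\mathcal F_s(D)$, we have $\int_0^\infty(1+x)^sf(x)^2dx\lesssim1$.*

Formulas (5) and Lemmas 2.1 and 2.3 are needed only for $k\ge1$.

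## 3. Estimation of $f$ when the $X_i$'s are observed

### 3.1. Upper bound

The projection estimator of BCG is $\hat f_m=\sum_{j<m}\hat a_j\varphi_j$, with $\hat a_j=n^{-1}\sum_{i=1}^n\varphi_j(X_i)$. Each $\hat a_j$ is unbiased, with variance at most $\mathbb E\varphi_j(X_1)^2/n$. Therefore (6) gives

$$\mathbb E\|\hat f_m-f\|^2\le\|f-f_m\|^2+\frac{\sqrt{8m}}n\,\mathbb EX_1^{-1/2}.\tag{8}$$

**Proposition 3.1.** *Let $s>1$, $D>0$ and $m=\lceil n^{2/(2s+1)}\rceil$. Then*

$$\sup_{f\in\mathcal F_s(D)}\mathbb E_f\|\hat f_m-f\|^2\lesssim n^{-2s/(2s+1)}.$$

*Proof.* Since $f$ is a density, $|a_0(f)|\le\sqrt2$. By (4) and the Cauchy-Schwarz inequality,

$$\|f\|_\infty\le\sqrt2\sum_{j\ge0}|a_j(f)|\le2+\Big(2D\sum_{j\ge1}j^{-s}\Big)^{1/2}.$$

Thus $\mathbb EX_1^{-1/2}\le1+2\|f\|_\infty\lesssim1$, and the right side of (8) is $\lesssim m^{-s}+\sqrt m/n$. □

**Remark 3.1.** Since $2s/(2s+1)>s/(s+1)$, the first bound in (2) fails for all $s>1$, $D>0$ and $\epsilon>0$. The gap is in Lemma 3.4 of BCG, which multiplies a $\chi^2$ bound for one observation by $n$, whereas $\chi^2(P^{\otimes n},Q^{\otimes n})=(1+\chi^2(P,Q))^n-1$. Passing to the Kullback divergence does not repair the proof. For $M$ hypotheses it gives a bound $\log^{\alpha+4}M$, with $\alpha=(s+1)/2$, while Theorem 2.7 of Tsybakov (2009) requires a small multiple of $\log M$.

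### 3.2. Lower bound

**Theorem 3.1.** *Let $s>0$ and $D>0$. For every $n\ge1$ and every estimator $\hat f$ based on $X_1,\dots,X_n$,*

$$\sup_{f\in\mathcal F_s(D)}\mathbb E_f\|\hat f-f\|^2\gtrsim n^{-2s/(2s+1)}.$$

*The bound remains true if the supremum is restricted to densities with $f(x)\le2e^{-x}$.*

We use the following form of Assouad's lemma, valid for any $k\ge0$.

**Lemma 3.1.** *Let $(I_i)$ be finitely many disjoint intervals, and let $h_i,u_i$ vanish outside $I_i$. Suppose that, for every choice of signs $\theta=(\theta_i)$, the function $f_\theta=f_*+\sum_i\theta_ih_i$ is a square integrable density under which each observation has density $g_\theta=g_*+\sum_i\theta_iu_i$. If $g_*>0$ on $I_i$ and $\int_{I_i}u_i^2/g_*\le1/(4n)$ for all $i$, then every estimator satisfies*

$$\max_\theta\mathbb E_{f_\theta}\|\hat f-f_\theta\|^2\ge\frac14\sum_i\|h_i\|^2.$$

**Proof of Theorem 3.1.** Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $\|\psi\|=1$. Let $N=\lceil n^{1/(2s+1)}\rceil$, and let $\eta>0$ be a small constant. Take $f_*(x)=g_*(x)=e^{-x}$ and

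$$h_i(x)=u_i(x)=\eta N^{-s}\psi\big(N(x-1)-i\big),\qquad 0\le i<N.$$

These functions are supported in disjoint subintervals of $(1,2)$. The following three properties hold for $\eta$ small enough, independently of $n$ and $\theta$.

1. We have $\int h_i=0$ and $|h_i|\le e^{-2}$. So $f_\theta$ is a density and $f_\theta(x)\le2e^{-x}$.
2. Lemma 2.2, with $R=1$, $m=N^2$ and $\delta=\eta N^{-s}$, gives $|f_\theta|_s^2=|\sum_i\theta_ih_i|_s^2\lesssim\eta^2$. So $f_\theta\in\mathcal F_s(D)$.
3. We have $\int u_i^2/g_*\le e^2\eta^2N^{-2s-1}\le1/(4n)$.

By Lemma 3.1, the maximal risk is at least $\eta^2N^{-2s}/4\gtrsim n^{-2s/(2s+1)}$. □

Together with Proposition 3.1, this proves (3) for $k=0$.

## 4. Estimation of $f$ when the $Y_i$'s are observed

Throughout this section, $k\ge1$.

### 4.1. Preliminary formulas

Define

$$Kh(y)=k\int_y^\infty\Big(1-\frac yx\Big)^{k-1}\frac{h(x)}x\,dx,\qquad Tt=\frac{(x^kt)^{(k)}}{k!}=\sum_{p=0}^k\binom kp\frac{x^pt^{(p)}}{p!}.$$

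The density of $Y_1$ is $Kf$. Part (i) below is the coefficient formula of BCG, without their moment assumption. Part (ii) is Williamson's inversion formula for test functions.

**Proposition 4.1.**

*(i) For all $j\ge0$, $\mathbb E[T\varphi_j(Y_1)]=a_j(f)$.*

*(ii) If $u\in C_c^\infty(0,\infty)$ and $h=(-x)^ku^{(k)}/k!$, then $Kh=u$ and $\int h=\int u$.*

*Proof.* Taylor's formula at $0$ for $x^k\varphi_j$ gives, for $x>0$,

$$x^k\varphi_j(x)=k\int_0^x(x-y)^{k-1}T\varphi_j(y)\,dy=x^k\,\mathbb E[T\varphi_j(xU_1)].$$

Divide by $x^k$ and integrate against $f$. As $T\varphi_j$ is bounded, Fubini's theorem gives (i). For (ii), repeated integration by parts gives $\int h=\int u$ and

$$Kh(y)=\frac{(-1)^k}{(k-1)!}\int_y^\infty(x-y)^{k-1}u^{(k)}(x)\,dx=u(y).\qquad\square$$

### 4.2. Projection estimator and upper bound

The estimator of BCG is now $\hat f_m=\sum_{j<m}\hat a_j\varphi_j$, with $\hat a_j=n^{-1}\sum_{i=1}^nT\varphi_j(Y_i)$.

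**Proposition 4.2.** *There is a constant $C_k$, depending only on $k$, such that for every density $f\in\mathbb L^2(\mathbb R^+)$ and every $m\ge1$,*

$$\mathbb E\|\hat f_m-f\|^2\le\|f-f_m\|^2+C_k\frac{m^{k+1/2}}n\,\mathbb E\big[(1+\min(X_1,m))^{k-1/2}\big].$$

*Proof.* Let $t\in S_m$ with $\|t\|=1$. We have $t^2\le2m$ by (4). For $1\le p\le k$, Lemma 2.1 gives $(x^pt^{(p)}(x))^2\lesssim m^{p+1/2}x^{p-1/2}$. Hence

$$(Tt)(x)^2\lesssim m^{k+1/2}(1+x)^{k-1/2}.$$

Moreover, $T$ is a polynomial of degree $k$ in $x\,d/dx$. So (5) shows that $Tt\in S_{m+k}$ and $\|Tt\|\lesssim m^k$. For $x>m$, (6) then gives $(Tt)(x)^2\lesssim m^{2k}$. Combining the two bounds and taking the supremum over $t$, we get

$$\sum_{j<m}(T\varphi_j)(x)^2\lesssim m^{k+1/2}(1+\min(x,m))^{k-1/2}.$$

The $\hat a_j$ are unbiased by Proposition 4.1, and $Y_1\le X_1$. The result follows as in (8). □

For $m\ge2$, put

$$\omega(m)=1\ \text{ if }s>2k,\qquad\omega(m)=\sqrt{\log m}\ \text{ if }s=2k,\qquad\omega(m)=m^{k-s/2}\ \text{ if }s<2k.$$

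For $n\ge2$, let $m_n$ be the smallest integer $m\ge2$ with $m^{s+k+1/2}\omega(m)\ge n$. Then

$$m_n^{s+k+1/2}\omega(m_n)\asymp n,\qquad m_n^{-s}\asymp r_n.\tag{9}$$

**Corollary 4.1.** *For $s>1$, $D>0$ and $n\ge2$, we have $\sup_{f\in\mathcal F_s(D)}\mathbb E_f\|\hat f_{m_n}-f\|^2\lesssim r_n$.*

*Proof.* By the Cauchy-Schwarz inequality and Lemma 2.3,

$$\Big(\mathbb E\big[(1+\min(X_1,m))^{k-1/2}\big]\Big)^2\lesssim\int_0^m(1+x)^{2k-1-s}dx+\frac{(1+m)^{2k-s}}{s-1}\lesssim\omega(m)^2.$$

The risk is therefore $\lesssim m^{-s}+m^{k+1/2}\omega(m)/n$, and (9) concludes the proof. □

**Remark 4.1.** For $k=1$ and $s\ge2$, we have $r_n\lesssim(\sqrt{\log n}/n)^{2s/(2s+3)}$. So the second bound in (2) fails whenever $0<\epsilon<s$. For $\epsilon\ge s$, it follows from the next theorem.

### 4.3. Lower bounds in the $k$-monotone case

**Theorem 4.1.** *Let $k\ge1$, $s>0$ and $D>0$. For every $n\ge1$ and every estimator $\hat f$ based on $Y_1,\dots,Y_n$,*

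$$\sup_{f\in\mathcal F_s(D)}\mathbb E_f\|\hat f-f\|^2\gtrsim n^{-2s/(2s+2k+1)}.$$

*The bound remains true if the supremum is restricted to densities with $f(x)\le2e^{-x}$.*

**Proof of Theorem 4.1.** Let $N=\lceil n^{1/(2s+2k+1)}\rceil$, $f_*(x)=e^{-x}$ and $g_*=Kf_*$. For $0\le i<N$, set

$$u_i(x)=\eta N^{-s-k}\psi\big(N(x-1)-i\big),\qquad h_i(x)=\eta N^{-s}\frac{(-x)^k}{k!}\psi^{(k)}\big(N(x-1)-i\big).$$

By Proposition 4.1, $Kh_i=u_i$ and $\int h_i=0$. Since $\|h_i^{(p)}\|_\infty\lesssim\eta N^{p-s}$, properties 1 and 2 in the proof of Theorem 3.1 hold unchanged. The function $g_*$ is continuous and positive on $[1,2]$, so

$$\int u_i^2/g_*\lesssim\eta^2N^{-2s-2k-1}\le\eta^2/n.$$

For small $\eta$, Lemma 3.1 gives the lower bound $\frac14\sum_i\|h_i\|^2\asymp\eta^2N^{-2s}$. □

**Remark 4.2.** This matches Corollary 4.1 when $s>2k$. By Proposition 4.2, it is also sharp for every $s>0$ on the subclass where $\mathbb EX_1^{k-1/2}\le A$, for any fixed $A\ge2\Gamma(k+1/2)$. The same holds for $k=0$, by (8) and Theorem 3.1.

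On the whole ball with $1<s\le2k$, the sharp bound requires moving the bumps into the tail.

**Theorem 4.2.** *Let $1<s\le2k$ and $D>0$. For every $n\ge2$ and every estimator $\hat f$ based on $Y_1,\dots,Y_n$,*

$$\sup_{f\in\mathcal F_s(D)}\mathbb E_f\|\hat f-f\|^2\gtrsim r_n.$$

**Proof of Theorem 4.2.** Write $m=m_n$ and choose the set of locations

$$\mathcal R=\{m\}\ \text{ if }s<2k,\qquad\mathcal R=\{1,10,10^2,\dots\}\cap[1,m]\ \text{ if }s=2k.$$

Let $J$ be its cardinality. In both cases $\sqrt J\,R^{k-s/2}\asymp\omega(m)$ for all $R\in\mathcal R$, and the intervals $(R/2,5R)$ are disjoint. For a small constant $\eta\in(0,1)$, put

$$b_R=\eta J^{-1/2}R^{-(s+1)/2},\qquad\delta_R=\eta\,b_R(R/m)^{s/2},\qquad N_R=\lceil\sqrt{mR}\,\rceil.$$

Then $\delta_R\le\eta b_R$ and $\delta_R^2R=\eta^4m^{-s}/J$.

Fix $\chi\in C_c^\infty(1/2,5)$ with $0\le\chi\le1$ and $\chi=1$ on $[1,4]$. Define

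$$w_R(x)=b_R\chi(x/R),\qquad\mu=\sum_{R\in\mathcal R}\int w_R,\qquad f_*=(1-\mu)e^{-x}+\sum_{R\in\mathcal R}w_R,\qquad g_*=Kf_*.$$

For $R\in\mathcal R$ and $0\le i<N_R$, set

$$u_{R,i}(x)=\delta_RN_R^{-k}\psi\big(N_R(x/R-1)-i\big),\qquad h_{R,i}(x)=\delta_R\frac{(-x/R)^k}{k!}\psi^{(k)}\big(N_R(x/R-1)-i\big).$$

These bumps are supported in disjoint subintervals of $(R,2R)$. By Proposition 4.1, $Kh_{R,i}=u_{R,i}$ and $\int h_{R,i}=0$. We check the same three properties for $f_\theta=f_*+\sum_Rv_R$, where $v_R=\sum_i\theta_{R,i}h_{R,i}$.

1. Since $s>1$, we have $\mu\le5\eta\sum_RR^{(1-s)/2}\lesssim\eta$. Also $|v_R|\lesssim\eta b_R$, while $w_R=b_R$ on the support of $v_R$. So $f_*$ and $f_\theta$ are densities for small $\eta$.

2. Lemma 2.2, with $R$ in place of $m$, gives $[w_R]_s^2\lesssim b_R^2R^{s+1}=\eta^2/J$. Since $\|v_R^{(p)}\|_\infty\lesssim\delta_R(N_R/R)^p\lesssim\delta_R(m/R)^{p/2}$, the lemma also gives $[v_R]_s^2\lesssim\delta_R^2Rm^s=\eta^4/J$. If $J>1$, then $s=2k$ is an integer, and (7) shows that $[\cdot]_s^2$ is additive over functions with disjoint supports. In all cases,
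$$|f_\theta|_s^2\le\sum_R[w_R+v_R]_s^2\lesssim\eta^2.$$

3. For $y\in[R,2R]$, restricting the integral defining $Kf_*(y)$ to $[3R,4R]$ gives $g_*(y)\ge k3^{1-k}b_R/4$. By (9),
$$\int\frac{u_{R,i}^2}{g_*}\lesssim\frac{\delta_R^2R}{b_RN_R^{2k+1}}\le\frac{\eta^3}{m^{s+k+1/2}\sqrt J\,R^{k-s/2}}\lesssim\frac{\eta^3}n.$$

For small $\eta$, all the $f_\theta$ therefore lie in $\mathcal F_s(D)$ and Lemma 3.1 applies. It gives the lower bound

$$\frac14\sum_{R,i}\|h_{R,i}\|^2\asymp\sum_R\delta_R^2R=\eta^4m^{-s}\asymp\eta^4r_n.\qquad\square$$

Corollary 4.1 and Theorems 4.1 and 4.2 prove (3) for $k\ge1$.

## 5. Proofs of the lemmas

### 5.1. Proof of Lemma 2.1

Let $Bt=(xt')'=xt-\mathcal Lt$. By (4) and (5), $B$ maps $S_m$ into $S_{m+1}$ with norm $\lesssim m$. We use the classical identity $B^pt=(x^pt^{(p)})^{(p)}$. It holds because both differential operators send each monomial $x^j$ to $[j(j-1)\cdots(j-p+1)]^2x^{j-p}$.

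Integrating by parts $p$ times gives

$$E_p:=\int_0^\infty u^p\,t^{(p)}(u)^2du=(-1)^p\langle B^pt,t\rangle\lesssim m^p\|t\|^2.$$

The boundary terms vanish at $0$ because of the factor $u^p$, and at infinity by exponential decay. By the Cauchy-Schwarz inequality,

$$t^{(p)}(x)^2=-2\int_x^\infty t^{(p)}t^{(p+1)}\le2x^{-p-1/2}\sqrt{E_pE_{p+1}}\lesssim(m/x)^{p+1/2}\|t\|^2.\qquad\square$$

### 5.2. Proof of Lemma 2.2

Put $\lambda=\sqrt{m/R}\in[1,m]$. Leibniz's formula gives

$$(\mathcal Lh)^{(p)}=-xh^{(p+2)}-(p+1)h^{(p+1)}+xh^{(p)}+ph^{(p-1)},$$

where the last term is absent if $p=0$. Therefore

$$\|(\mathcal Lh)^{(p)}\|_\infty\lesssim\delta\lambda^p(R\lambda^2+\lambda+R+1)\lesssim\delta m\lambda^p.$$

So $\mathcal Lh$ satisfies the hypothesis of the lemma with $\delta m$ in place of $\delta$. By induction $\|\mathcal L^qh\|_\infty\lesssim\delta m^q$, and (7) gives $[h]_q^2\lesssim\delta^2Rm^q$ for each integer $q\ge0$.

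For real $s$, take $q=\lceil s\rceil$. The inequality $(2j+1)^s\le m^s+m^{s-q}(2j+1)^q$ yields

$$[h]_s^2\le m^s[h]_0^2+m^{s-q}[h]_q^2\lesssim\delta^2Rm^s.\qquad\square$$

### 5.3. Proof of Lemma 2.3

Write $a_j=a_j(f)$ and fix an integer $q>s$. By (5), $\langle x^q\varphi_i,\varphi_j\rangle$ vanishes for $|i-j|>q$, and otherwise has modulus $\lesssim(1+i)^{q/2}(1+j)^{q/2}$. Hence $\int x^qf_m^2\lesssim\sum_{j<m}(1+j)^qa_j^2$. For every integer $m\ge1$, it follows that

$$\int_m^\infty f^2\le2\|f-f_m\|^2+2m^{-q}\int x^qf_m^2\lesssim\sum_{j\ge0}a_j^2\min\Big\{1,\Big(\frac{1+j}m\Big)^q\Big\}.$$

Multiply by $m^{s-1}$ and sum over $m\ge1$. Since $0<s<q$, this gives

$$\int_1^\infty x^sf(x)^2dx\lesssim\sum_{j\ge0}(1+j)^sa_j^2\le2+2^sD.$$

Finally, $\|f\|^2\le2+D$. □

### 5.4. Proof of Lemma 3.1

Let $\theta$ and $\theta'$ differ only in coordinate $i$. The densities $g_\theta$ and $g_{\theta'}$ agree outside $I_i$. On $I_i$, their average is $g_*$, and

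$$\sqrt{g_\theta g_{\theta'}}=\sqrt{g_*^2-u_i^2}\ge g_*-u_i^2/g_*.$$

Thus $\int\sqrt{g_\theta g_{\theta'}}\ge1-1/(4n)$. Let $P=g_\theta^{\otimes n}$ and $P'=g_{\theta'}^{\otimes n}$. The Cauchy-Schwarz inequality and $\int\max(P,P')\le2$ give

$$\int\min(P,P')\ge\frac12\Big(\int\sqrt{PP'}\Big)^2\ge\frac12\Big(1-\frac1{4n}\Big)^{2n}\ge\frac14.$$

Put $\ell_i(\theta)=\int_{I_i}(\hat f-f_\theta)^2$. For every value of the data, $\ell_i(\theta)+\ell_i(\theta')\ge2\|h_i\|^2$. Therefore

$$\mathbb E_{f_\theta}\ell_i(\theta)+\mathbb E_{f_{\theta'}}\ell_i(\theta')\ge2\|h_i\|^2\int\min(P,P')\ge\tfrac12\|h_i\|^2.$$

The average of $\mathbb E_{f_\theta}\ell_i(\theta)$ over all $\theta$ is thus at least $\|h_i\|^2/4$. Summing over $i$ and using $\sum_i\ell_i(\theta)\le\|\hat f-f_\theta\|^2$ ends the proof. □

## References

Abramowitz, M. and Stegun, I. A. (1964). *Handbook of Mathematical Functions.* National Bureau of Standards.

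Askey, R. and Wainger, S. (1965). Mean convergence of expansions in Laguerre and Hermite series. *Amer. J. Math.* 87, 695–708.

Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I* 296, 1021–1024.

Belomestny, D., Comte, F. and Genon-Catalot, V. (2016). Nonparametric Laguerre estimation in the multiplicative censoring model. *Electron. J. Stat.* 10, 3114–3152. Statements and numbering are quoted from the preliminary version dated January 13, 2016.

Belomestny, D., Comte, F. and Genon-Catalot, V. (2017). Correction to: Nonparametric Laguerre estimation in the multiplicative censoring model. *Electron. J. Stat.* 11, 4845–4850.

Brenner Miguel, S., Comte, F. and Johannes, J. (2021). Spectral cut-off regularisation for density estimation under multiplicative measurement errors. *Electron. J. Stat.* 15; arXiv:2009.10547.

Comte, F., Duval, C. and Sacko, O. (2020). Optimal adaptive estimation on $\mathbb R$ or $\mathbb R^+$ of the derivatives of a density. *Math. Methods Statist.* 29; hal-02296067.

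Comte, F. and Genon-Catalot, V. (2018). Laguerre and Hermite bases for inverse problems. *J. Korean Statist. Soc.* 47, 273–296.

Juditsky, A. and Lambert-Lacroix, S. (2004). On minimax density estimation on $\mathbb R$. *Bernoulli* 10, 187–220.

Solodky, S. G. and Volynets, Y. A. (2026). Order-optimal recovery of derivatives on the half-line from noisy function values in Sobolev–Laguerre classes. arXiv:2612.45338.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.

Vardi, Y. (1989). Multiplicative censoring, renewal processes, deconvolution and decreasing density: nonparametric estimation. *Biometrika* 76, 751–761.

Williamson, R. E. (1956). Multiply monotone functions and their Laplace transforms. *Duke Math. J.* 23, 189–207.
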